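\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{On the Cooperation Between Encoders Needed for a Noisy Computation to Have a Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simon's capacity of a noisy computation assumes that the operands are encoded jointly. This paper studies how far that assumption can be weakened. Two encoders hold independent memoryless operands and may converse at limited rates. The ideal outputs of the gates must depend only on the desired result, and they are observed through a memoryless channel with positive transition probabilities. A single-letter region of conversation rates is given, outside which every such device needs $\Omega(k\log k)$ gates for $k$ operations. The region is exact for the operations $(x,y)\mapsto(x,L_xy)$ with $L_x$ linear over a finite field and $y$ uniform: in its interior a noisy adder reaches the Shannon limit. The capacity thus jumps from zero to its value under joint encoding. For $(x,x\wedge y)$ on uniform bits, the least total rate is exactly half a bit per operation, while linear codes need one bit. For the AND of uniform bits it lies between $0.54$ and $0.9994$ bit, while linear codes and one-way conversations need exactly one.
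\end{abstract}

\section{Introduction and related works}

Elias asked whether $k$ logical operations can be performed reliably by $O(k)$ noisy gates, with the help of a perfect encoder and decoder \cite{Elias}. To keep these two from doing the work themselves, he encoded each operand separately and required the decoding to be bijective in the absence of noise. Under these rules the rate of the AND operation tends to zero \cite{Elias,PR,Winograd}. Ahlswede proved strong converses and identified the role of monotone decoding \cite{Ahlswede}.

Simon \cite{Simon,Simon16} keeps the injective decoder, asks for correctness on typical inputs only, and obtains a positive capacity by encoding the operands jointly. Joint encoding has a cost, since information has to travel between the operands before any gate is used. The negative results describe the case in which none travels, and Simon's model the case in which the amount is unlimited. To the author's knowledge, the range in between has not been studied.

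Cooperating encoders are a classical subject when the decoder is unconstrained. Willems introduced conferences for the multiple access channel \cite{Willems}. Sefidgaran and Tchamkerten \cite{ST} determined the rates for computing a function with one-way cooperation when its value reveals one operand. Their examples include $(x,y)\mapsto(x,y_x)$, which belongs to the class solved here. Their receiver may learn both operands, so cooperation improves a rate which is already positive. Ma and Ishwar \cite{MI} determined the interactive rate at which the terminals themselves can compute AND. In the problem below neither encoder needs to learn the result.

The present paper measures joint encoding by the rates of a conference with any number of rounds. The operands are independent and memoryless, and the noise acts on the ideal gate outputs with positive transition probabilities (section~\ref{model}). A single-letter region is attached to every finite operation (section~\ref{region}). Outside it, no device improves on the order $k\log k$ of plain repetition. For operations which retain one operand and are linear in the other, assumed uniform, a noisy adder reaches the Shannon limit throughout the interior of the region (section~\ref{coding}). For these operations this settles how much of Simon's joint encoding can be given up. Section~\ref{and} shows that linear codes can need more cooperation by an arbitrarily large factor, and that they are not optimal even for Elias's AND.

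Several ideas come from earlier work. Applying one linear code to two summands is due to Elias \cite{Elias}, K\"orner and Marton \cite{KM}, and Nazer and Gastpar \cite{NG}. The use of cosets of a code with many information sets follows Tolhuizen \cite{Tolhuizen}. The order of conditioning in the converse was suggested by an induction of Kaibel and Weltge \cite{KW}. The bound for linear codes is an entropy counterpart of Randriambololona's product Singleton bound \cite{Randriam}, and it reads the operands in opposite directions, as in the work of Rao and Yehudayoff \cite{RY}. The $3\times3$ table used for AND is, up to complements, the cancellative pair of Holzman and K\"orner \cite{HK}.

\section{Model for Cooperative Encoding}\label{model}

Alphabets are finite, logarithms are in base 2, and $H_2$ is the binary entropy. An \emph{operation} is a map $g:\mathcal X\times\mathcal Y\to\mathcal G$. Alice holds $X=(X_1,\dots,X_k)$ and Bob holds $Y=(Y_1,\dots,Y_k)$. Each string is i.i.d.\ with full support, and the two are independent. The \emph{result} is the string $G$ with $G_j=g(X_j,Y_j)$, and $g$ is assumed nonconstant. The notations $G_{<j}$, $G_{>j}$ and $G_{-j}$ stand for the letters before, after and other than the $j$th.

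A \emph{device} consists of a gate $f:\mathcal U\times\mathcal V\to\mathcal W$ followed by a memoryless channel $F$ with input alphabet $\mathcal W$, all of whose transition probabilities are positive. It is a decomposable module in the sense of \cite{WC}. As in \cite{Simon}, $f$ may differ from $g$. The device does not depend on $k$.

A \emph{code} with $n$ gates and cooperation rates $(R_1,R_2)$ works in three steps:
\begin{itemize}
\item \textbf{conference}: Alice and Bob run a deterministic protocol with transcript $\Pi$, in which Alice sends at most $kR_1$ bits and Bob at most $kR_2$ bits;
\item \textbf{computation}: Alice forms $U\in\mathcal U^n$ from $(X,\Pi)$, Bob forms $V\in\mathcal V^n$ from $(Y,\Pi)$, and the \emph{ideal output} $W$, with $W_i=f(U_i,V_i)$, passes through $F^n$;
\item \textbf{decoding}: the decoder estimates $G$ from the noisy output alone.
\end{itemize}
The code comes with a set $T$ of input pairs, which plays the part of the typical set. On $T$, Simon's decoding constraint is imposed:
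\begin{equation}\label{constraint}
W(\bx,\by)=W(\bx',\by')\iff G(\bx,\by)=G(\bx',\by').
\end{equation}
A result $\bz$ is \emph{valid} if it comes from a pair in $T$. By (\ref{constraint}) it has a well-defined ideal output $c(\bz)$, its \emph{codeword}. The implication from left to right in (\ref{constraint}) is automatic when the error probability is below $1/2$ on $T$.

\begin{definition}
A sequence of codes with $k\to\infty$ is \emph{$\epsilon$-reliable} if $P(T)\to1$ and every pair in $T$ has error probability at most $\epsilon$. It is \emph{reliable} if $P(T)\to1$ and the maximal error probability on $T$ tends to $0$. The \emph{capacity} $C(R_1,R_2)$ of a device is the supremum of $\limsup k/n$ over reliable sequences, or $0$ if there are none. The \emph{cooperation threshold} $R^*(g)$ is the infimum of $R_1+R_2$ over the rates at which some device has positive capacity.
\end{definition}

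Simon's encoding input rate is $H(X_1,Y_1)\,k/n$. If $C_F$ is the Shannon capacity of $F$, the source-channel converse gives
\begin{equation}\label{shannon}
C(R_1,R_2)\le C_F/H(G_1),
\end{equation}
even under joint encoding.

Simon also requires the encoding to be injective. The lower bounds below hold without this requirement. A code with $n=\Theta(k)$ can be made to meet it by widening the gate inputs with symbols that $f$ ignores, and writing the operands there. This changes neither $n$ nor the rates.

Two standard properties of protocols will be used. The inputs leading to a given transcript form a product set, so $X$ and $Y$ are independent given $\Pi$. Once one operand is fixed, the transcript is determined by the bits of the other party, so
\begin{equation}\label{bits}
H(\Pi|Y)\le kR_1,\qquad H(\Pi|X)\le kR_2.
\end{equation}

The \emph{covering lemma} is also recalled \cite[chap.~3]{EK}. Given a joint law of $(A,B)$ and $\delta>0$, there are lists of at most $2^{k(I(A;B)+\delta)}$ strings with the following property. With probability tending to $1$, an i.i.d.\ string of law $P_A$ has a partner in the list such that their joint type is within $\delta$ of $P_{AB}$ and contains no pair of probability zero.

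\section{Cooperation Region of an Operation}\label{region}

For a nonempty $S\subseteq\mathcal X$, let $\mu(S)$ be the largest number of letters $y$ which give one and the same list $(g(x,y))_{x\in S}$.

\begin{definition}
The \emph{cooperation region} $\cR$ is the set of nonnegative pairs $(R_1,R_2)$ such that
\begin{equation}\label{regiondef}
\begin{aligned}
R_1&\ge I(X_1;S),\\
R_2&\ge H(Y_1|X_1,G_1)-\E\log\mu(S)
\end{aligned}
\end{equation}
for some random set $S\subseteq\mathcal X$ with $X_1\in S$ almost surely.
\end{definition}

The admissible channels from $X_1$ to $S$ form a compact convex set. On it the first bound is continuous and convex, and the second is affine. Hence $\cR$ is closed and convex. The operations $g(x,y)$ and $(x,g(x,y))$ have the same region.

\begin{definition}
An operation is \emph{in-place linear} if $\mathcal Y$ is a vector space over $\F_q$, $Y_1$ is uniform, and $g(x,y)=(x,L_xy)$ for linear maps $L_x$. The law of $X_1$ and the dependence of $L_x$ on $x$ are arbitrary.
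\end{definition}

Such an operation overwrites one register and keeps the other. Examples are masking, multiplication in a finite field or by a matrix, and reading a table $y$ at an address $x$. Write $K_x=\ker L_x$ and $K_S=\bigcap_{x\in S}K_x$. Then $\mu(S)=|K_S|$, and (\ref{regiondef}) becomes
\begin{equation}\label{linregion}
R_1\ge I(X_1;S),\qquad R_2\ge\E\log\frac{|K_{X_1}|}{|K_S|}.
\end{equation}

All the lower bounds rest on the next lemma, which holds for every operation. It says that if a code beats repetition, then a negligible number of its gates already tell most results from their neighbours. For a set $\cI$ of gates, let $\mathcal E_j$ be the event that $(X,Y)\in T$ and that no valid result differing from $G$ exactly at position $j$ has a codeword equal to $W$ on $\cI$.

\begin{lemma}\label{sample}
Let $\epsilon<1$, and consider an $\epsilon$-reliable sequence with $n=o(k\log k)$. There are sets $\cI$ of $o(k)$ gates such that
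\begin{align*}
\eta&:=\frac1k\sum_jP(\mathcal E_j^c)\to0,\\
\zeta&:=\frac1k\sum_jH(G_j|G_{-j},W_\cI)\to0.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $\kappa\in(0,1/2]$ be a lower bound on the transition probabilities of $F$. Define $D$ by $\kappa^{-D}=\sqrt k$, so that $D=\Theta(\log k)$. Let $\Gamma_\bz$ be the decoding set of $\bz$. If $\bz,\bz'$ are valid and their codewords differ in at most $D$ places, then
$$
F^n(\Gamma_{\bz'}|c(\bz))\ge\kappa^DF^n(\Gamma_{\bz'}|c(\bz'))\ge\frac{1-\epsilon}{\sqrt k}.
$$
The decoding sets are disjoint. For each $\bz$ there are therefore at most $\sqrt k/(1-\epsilon)$ such $\bz'$.

Put each gate in $\cI$ independently with probability $\theta=\min\{1,\sqrt{k/(nD)}\}$. Since $n=o(kD)$, we have $\theta n=o(k)$ and $\theta D\to\infty$. Two codewords at distance greater than $D$ agree on $\cI$ with probability at most $e^{-\theta D}$. A neighbour of $G$ concerns only one position $j$, and each position has fewer than $|\mathcal G|$ neighbours. Averaging over $\cI$ gives
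$$
\E\,\eta\le P(T^c)+\frac1{(1-\epsilon)\sqrt k}+|\mathcal G|e^{-\theta D}\to0.
$$
By Markov's inequality, some $\cI$ has both $|\cI|\le3\theta n$ and $\eta\le3\E\,\eta$.

On $\mathcal E_j$, the letter $G_j$ is the only one which completes $G_{-j}$ to a valid result whose codeword equals $W$ on $\cI$. Conditioning on the indicator of $\mathcal E_j$ and using concavity gives $\zeta\le H_2(\eta)+\eta\log|\mathcal G|$.
\end{IEEEproof}

With $\cI$ as in the lemma, the \emph{extended transcript} is
$$
\Sigma=(\Pi,U_\cI,V_\cI).
$$
It determines $W_\cI$. It is also the transcript of a protocol in which each party sends $o(k)$ more bits. Hence $X$ and $Y$ are independent given $\Sigma$, and (\ref{bits}) holds for $\Sigma$ up to $o(k)$.

\section{A coding theorem and its converse}\label{coding}

A \emph{noisy adder} over $\F_q$ has the gate $f(u,v)=u+v$, and its channel adds an independent noise symbol of full support. Linear codes achieve the capacity $C_F$ of this channel with vanishing maximal error probability \cite[chap.~6]{Gallager}.

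\begin{theorem}\label{direct}
Let $g$ be in-place linear over $\F_q$, and let $(R_1,R_2)$ be in the interior of $\cR$. For every noisy adder over $\F_q$,
$$
C(R_1,R_2)=C_F/H(G_1).
$$
\end{theorem}

\begin{IEEEproof}
The plan is to give each result a name of about $kH(G_1)$ bits which is the sum of a vector known to Alice and a vector known to Bob.

Choose $S$ for which both inequalities in (\ref{linregion}) are strict. Put $r=\E\operatorname{rank}L_{X_1}$ and $d=\E\operatorname{codim}K_S$. Then $(d-r)\log q<R_2$ and $H(G_1)=H(X_1)+r\log q$. Fix a small $\delta>0$. For a string $\bx$, let $L_\bx=\bigoplus_jL_{x_j}$, and let $r_\bx$ be its rank.

\emph{Alice's message.} By the covering lemma and the AEP, there is a set $\mathcal A$ of strings with $P(\mathcal A)\to1$ and $|\mathcal A|\le2^{k(H(X_1)+\delta)}$, with the following property. Each $\bx\in\mathcal A$ is assigned a string $(S_1,\dots,S_k)$, taken from a list of size at most $2^{k(I(X_1;S)+\delta)}$, such that $x_j\in S_j$ for all $j$ and
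$$
|r_\bx-kr|\le k\delta,\qquad\dim\Lambda\le k(d+\delta),
$$
where $\Lambda=\bigoplus_j\mathcal Y/K_{S_j}$. Alice sends the index of this string. Since $K_{S_j}\subseteq K_{x_j}$, the map $L_\bx$ is well defined on $\Lambda$, where it still has rank $r_\bx$.

\emph{Bob's message.} Let $m=\max\{0,\lfloor k(r-2\delta)\rfloor\}$. For each string of the list that is used, draw a uniformly random $m$-dimensional subspace $\Lambda_0$ of $\Lambda$. If $m>0$, the expected number of nonzero vectors of $\Lambda_0$ killed by $L_\bx$ is
$$
(q^{\dim\Lambda-r_\bx}-1)\frac{q^m-1}{q^{\dim\Lambda}-1}\le q^{m-r_\bx}\le q^{-k\delta}.
$$
If $m=0$ there are none. We can thus fix the subspaces and shrink $\mathcal A$, keeping $P(\mathcal A)\to1$, so that $L_\bx$ is injective on $\Lambda_0$ for every $\bx\in\mathcal A$. For each $\Lambda_0$, fix an isomorphism $\iota:\F_q^m\to\Lambda_0$ and a complement $\Lambda_1$.

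Bob writes the class of $\by$ in $\Lambda$ as $\iota(b)+s$ with $s\in\Lambda_1$. He keeps $b$ and sends $s$, which takes at most $k(d-r+3\delta)\log q+O(1)$ bits. For small $\delta$ and large $k$, both messages respect the rates.

\emph{The name of a result.} Let $m'=\lceil k(r+\delta)\rceil$. Since $L_\bx\iota$ is injective and $r_\bx\le m'$, there is for each $\bx\in\mathcal A$ a linear injection $M_\bx:\operatorname{im}L_\bx\to\F_q^{m'}$ such that
$$
M_\bx L_\bx\iota(b)=(b,0)\quad\text{for all }b\in\F_q^m.
$$
It depends on $\bx$ alone, because Alice's message does. Let $e(\bx)$ be the index of $\bx$ in $\mathcal A$, written as a vector over $\F_q$. The name of the result $(\bx,L_\bx\by)$ is
\begin{equation}\label{name}
\big(e(\bx),M_\bx L_\bx\by\big)=\big(e(\bx),M_\bx L_\bx s\big)+\big(0,(b,0)\big).
\end{equation}
The left side is an injective function of the result. Alice knows the first summand and Bob knows the second.

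\emph{Computation.} The names lie in $\F_q^\ell$, where $\ell\log q\le k(H(G_1)+O(\delta))$. Both parties apply the same linear channel code to their summands. The ideal output of the adder is then the codeword of the name, so (\ref{constraint}) holds on $T=\mathcal A\times\mathcal Y^k$. If $C_F>0$, the maximal error probability tends to $0$ with $n=\lceil\ell\log q/(C_F-\delta)\rceil$. Letting $\delta\to0$ and using (\ref{shannon}) completes the proof.
\end{IEEEproof}

\begin{theorem}\label{converse}
Let $g$ be any operation and let $(R_1,R_2)\notin\cR$. For every device and every $\epsilon<1$, every $\epsilon$-reliable sequence satisfies
$$
\liminf\frac{n}{k\log k}>0.
$$
In particular $C(R_1,R_2)=0$.
\end{theorem}

\begin{IEEEproof}
Suppose that $n=o(k\log k)$ along a subsequence, and take $\cI$, $\zeta$ and $\Sigma$ from section~\ref{region}. We show that $(R_1,R_2)\in\cR$. Put
$$
A_j=(\Sigma,X_{>j}),\qquad B_j=(A_j,Y_{<j},G_{>j}).
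$$
Since $X$ and $Y$ are independent, $H(\Sigma|Y)\ge I(X;\Sigma|Y)\ge I(X;\Sigma)$. The chain rule from right to left gives
\begin{equation}\label{alice}
kR_1+o(k)\ge\sum_jI(X_j;A_j).
\end{equation}
Similarly $H(\Sigma|X)\ge I(Y;\Sigma|X,G)$. Apply the chain rule from left to right, and note that $B_j$ is a function of $(Y_{<j},X,G,\Sigma)$. This gives
\begin{equation}\label{bob}
kR_2+o(k)\ge kH(Y_1|X_1,G_1)-\sum_jH(Y_j|B_j).
\end{equation}

Choose $\beta=\beta_k\in(0,1/|\mathcal X|]$ with $\beta\to0$ and $\zeta/\beta\to0$. Define
$$
S_j=\{x:\ P(X_j=x|A_j)\ge\beta\}.
$$
This nonempty set is a function of $A_j$, and $P(X_j\notin S_j)\le|\mathcal X|\beta$.

Given $A_j$, the strings $X_{\le j}$ and $Y$ are independent, and $B_j$ is a function of $Y$. So, given a value $b$ of $B_j$ with first component $a$, the string $X_{\le j}$ is still independent of $Y_j$ and still has its law given $A_j=a$. Therefore
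\begin{align*}
&H(G_j|X_{\le j},B_j=b)\\
&\quad=\sum_xP(X_j=x|A_j=a)\,H(g(x,Y_j)|B_j=b)\\
&\quad\ge\beta\sum_{x\in S_j}H(g(x,Y_j)|B_j=b)\\
&\quad\ge\beta\big(H(Y_j|B_j=b)-\log\mu(S_j)\big).
\end{align*}
The last step holds because the list $(g(x,Y_j))_{x\in S_j}$ leaves at most $\mu(S_j)$ values for $Y_j$.

The pair $(X_{\le j},B_j)$ determines $G_{<j}$, $G_{>j}$ and $W_\cI$. Hence $H(G_j|X_{\le j},B_j)\le H(G_j|G_{-j},W_\cI)$. Averaging over $b$ and $j$ yields
\begin{equation}\label{key}
\frac1k\sum_jH(Y_j|B_j)\le\frac1k\sum_j\E\log\mu(S_j)+\frac\zeta\beta.
\end{equation}

Let $J$ be a uniform position, independent of everything else. Since $X_J$ is independent of $J$,
$$
\frac1k\sum_jI(X_j;A_j)\ge I(X_J;S_J|J)\ge I(X_J;S_J).
$$
Now (\ref{alice}), (\ref{bob}) and (\ref{key}) say that $(X_J,S_J)$ satisfies both inequalities of (\ref{regiondef}) up to $o(1)$. Moreover $X_J$ has the law of $X_1$, and $P(X_J\notin S_J)\to0$. The laws of $(X_J,S_J)$ lie in a fixed simplex, and any limit point of them shows that $(R_1,R_2)\in\cR$.
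\end{IEEEproof}

The order $k\log k$ cannot be raised. If $f=g$ and the rows of $F$ are distinct, repeating each operation $O(\log k)$ times is reliable without any conference.

\begin{corollary}\label{cor}
For every operation, $R^*(g)\ge\min_\cR(R_1+R_2)$, with equality if $g$ is in-place linear. Moreover:
\begin{enumerate}
\item For the \emph{in-place AND} $g(x,y)=(x,x\wedge y)$, with $Y_1$ uniform and $P(X_1=1)=p\in[1/2,1)$, the threshold is $1-p$.
\item For the multiplexer $g(x,y)=y_x$, with $Y_1$ uniform on $\F_q^{\mathcal X}$, the threshold is $H(X_1)$.
\item The threshold is positive whenever the maps $g(\cdot,y)$ are distinct and some map $g(x,\cdot)$ is not injective.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The first sentence follows from the two theorems, since increasing both coordinates of a point of $\cR$ gives an interior point.

1) Here $K_S=\F_2$ for $S=\{0\}$, and $K_S=0$ otherwise. Replacing the value $\{1\}$ of $S$ by $\{0,1\}$ does not increase either bound in (\ref{linregion}). With $t=P(S=\{0\})\in[0,1-p]$, the region is thus given by
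\begin{equation}\label{andregion}
\begin{aligned}
R_1&\ge\phi_p(t):=H_2(p)-(1-t)H_2\Big(\frac p{1-t}\Big),\\
R_2&\ge1-p-t.
\end{aligned}
\end{equation}
We have $\phi_p(0)=0$ and $\phi_p'(t)=-\log(1-\frac p{1-t})\ge1$. The sum is therefore least at $t=0$.

2) We have $I(X_1;S)\ge H(X_1)-\E\log|S|$, while $\log(|K_{X_1}|/|K_S|)=(|S|-1)\log q\ge\log|S|$. Conversely, at any rate above $H(X_1)$ Alice can send her operand, and Bob then encodes the result alone on an adder.

3) If $I(X_1;S)=0$, then $S=\mathcal X$ almost surely, so $\mu(S)=1$. Also $H(Y_1|X_1,G_1)>0$. The closed set $\cR$ therefore misses the origin.
\end{IEEEproof}

\section{Linear codes and the AND operation}\label{and}

The name (\ref{name}) depends on $\bx$ in a nonlinear way, and this cannot be avoided. Call a code \emph{additive} if $\mathcal W$ is a subset of an abelian group $\mathbb A$ and there are maps $\gamma_j:\mathcal G\to\mathbb A^n$ with $c(\bz)=\sum_j\gamma_j(z_j)$ for all valid $\bz$. This covers every linear code and every abelian group code applied to the result, after any relabelling of its letters. The conference and the encoders remain arbitrary.

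\begin{theorem}\label{additive}
Let $g(x,y)$ be $x\wedge y$ or $(x,x\wedge y)$, with $Y_1$ uniform and $P(X_1=1)=p\in(0,1)$. The threshold for additive codes is $H_2(p)$.
\end{theorem}

\begin{IEEEproof}
At any rate above $H_2(p)$, Alice can send $X$. Bob then writes each letter of the result as two bits and feeds a linear code of these bits to a binary adder, while Alice feeds zeros.

For the lower bound, take a reliable sequence of additive codes with $n=O(k)$, and apply Lemma~\ref{sample}. Put $\Delta_j=\gamma_j(g(1,1))-\gamma_j(g(1,0))$, and call $j$ \emph{blind} if $\Delta_j$ vanishes on $\cI$. Let $Y^{(j)}$ be $Y$ with its $j$th bit flipped. If $j$ is blind, $\mathcal E_j$ fails whenever $X_j=1$ and both $(X,Y)$ and $(X,Y^{(j)})$ are in $T$. Then $P(\mathcal E_j^c)\ge p-2P(T^c)$. So only $o(k)$ positions are blind.

Let $j$ be any other position. Independently resample $X'$ from the law of $X$ given $(\Sigma,X_{>j})$, and $Y'$ from the law of $Y$ given $(\Sigma,Y_{<j})$. Since $X$ and $Y$ are independent given $\Sigma$, each of
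$$
(X,Y),\quad(X,Y'),\quad(X',Y),\quad(X',Y')
$$
has the law of $(X,Y)$ and has extended transcript $\Sigma$. If all four are in $T$, their codewords agree on $\cI$, so their sum with signs $+,-,-,+$ vanishes on $\cI$.

In this sum the positions before $j$ cancel, because $Y$ and $Y'$ agree there. The positions after $j$ cancel, because $X$ and $X'$ agree there. If $X_j\ne X'_j$ and $Y_j\ne Y'_j$, what remains is $\pm\Delta_j$, since $g(0,0)=g(0,1)$. As $j$ is not blind, this event has probability at most $4P(T^c)$. With $a=P(X_j=1|\Sigma,X_{>j})$ and $b=P(Y_j=1|\Sigma,Y_{<j})$, this means
$$
\E[a(1-a)b(1-b)]\le P(T^c).
$$
Use $H_2(a)\le2\sqrt{a(1-a)}$, the inequality $u+v\le1+uv$ on $[0,1]^2$, and Jensen's inequality. They give
$$
H(X_j|\Sigma,X_{>j})+H(Y_j|\Sigma,Y_{<j})\le1+4\sqrt{P(T^c)}.
$$
Summing over all positions yields $H(X,Y|\Sigma)\le k+o(k)$. Hence $k(R_1+R_2)+o(k)\ge H(\Sigma)\ge kH_2(p)-o(k)$.
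\end{IEEEproof}

For the in-place AND, additive codes thus lose the factor $H_2(p)/(1-p)$ when $p\ge1/2$. This factor is $2$ for uniform bits and tends to infinity as $p\to1$. The next theorem shows that they also lose when the operand is not retained.

\begin{theorem}\label{plain}
For $g(x,y)=x\wedge y$ on uniform bits,
$$
0.54\le R^*(g)\le0.9994.
$$
The upper bound is obtained with AND gates followed by a binary symmetric channel of any crossover probability in $(0,1/2)$. If only one party speaks, the threshold is exactly $1$.
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} The region $\cR$ is (\ref{andregion}) with $p=1/2$. Suppose the capacity at $(R_1,R_2)$ is positive. Theorem~\ref{converse}, applied with the parties in either order, puts both $(R_1,R_2)$ and $(R_2,R_1)$ in $\cR$. By convexity $(\rho,\rho)\in\cR$, where $\rho=(R_1+R_2)/2$. If $\rho\le0.27$, then (\ref{andregion}) forces $t\ge0.23$, and so
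$$
\rho\ge\phi_{1/2}(0.23)=1-0.77\,H_2(50/77)>0.28.
$$
This is a contradiction.

\emph{One speaker.} One bit per position suffices, as in Theorem~\ref{additive}. Conversely, suppose by symmetry that Bob is silent, let $n=O(k)$, and apply Lemma~\ref{sample}. Then $M=(\Pi,U_\cI)$ is a function of $X$, and $W_\cI$ is a function of $(M,Y)$. Resample $X'$ from the law of $X$ given $M$. Suppose that $X_j=1$, that $X'_j=0$, and that the pairs
$$
(X,Y),\quad(X',Y),\quad(X',Y^{(j)}),\quad(X,Y^{(j)})
$$
are all in $T$. The first two have the same $W_\cI$, and so do the last two. The middle two have the same result, hence the same $W$. Thus $\mathcal E_j$ fails. With $a_j=P(X_j=1|M)$, we get $\E[a_j(1-a_j)]\le P(\mathcal E_j^c)+4P(T^c)$. It follows that
$$
H(X|M)\le\sum_j\E H_2(a_j)\le2k\sqrt{\eta+4P(T^c)}=o(k),
$$
and so $R_1\ge1$.

\emph{Upper bound.} Let $Q=\{110,101,011\}$, and put $\alpha(110)=0$, $\alpha(101)=1$, $\alpha(011)=3$. Define an injection $\gamma:\{0,1\}^3\to\F_{11}$ by
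$$
\setlength{\arraycolsep}{3pt}
\begin{array}{c|cccccccc}
z&110&100&101&010&001&000&011&111\\\hline
\gamma(z)&0&1&2&3&4&5&6&7
\end{array}
$$
Inspection of the nine cases shows that
\begin{equation}\label{table}
\gamma(x\wedge y)=\alpha(x)+\alpha(y)\quad\text{for all }x,y\in Q.
\end{equation}

Let $k=3m$, and cut the operands into $m$ blocks of three bits. The conference begins with three messages. Their costs are given up to an arbitrarily small slack. The set $T$ consists of the inputs on which the compression and covering steps succeed, so $P(T)\to1$. On other inputs the messages are truncated.
\begin{enumerate}
\item Alice sends her blocks, replacing each block in $Q$ by a star. This costs $3-\frac38\log3$ bits per block.
\item Bob marks about $1/16$ of the starred blocks, choosing only blocks where his own operand is in $Q$. He uses the covering lemma for the channel which marks a block of $Q$ with probability $1/6$ and never marks any other. This costs $H_2(\frac1{16})-\frac38H_2(\frac16)$ bits per starred block.
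\item Alice sends her starred blocks that are unmarked, at $\log3$ bits each.
\end{enumerate}
About $3/8$ of the blocks are starred, so the cost per position is
$$
1-\frac18\Big(\frac{\log3}{16}-H_2\big(\tfrac1{16}\big)+\tfrac38H_2\big(\tfrac16\big)\Big)<0.99931.
$$

The vector $\gamma(G)\in\F_{11}^m$, formed block by block, is now the sum of a share known to Alice and a share known to Bob. In a marked block this is (\ref{table}). In any other block Bob knows both operands, and Alice's share is $0$.

By the Gilbert--Varshamov bound, for every $\delta>0$ there is $\tau>0$ such that, for large $m$, some matrix $\mathsf H$ over $\F_{11}$ with at most $\delta m$ rows has a kernel of minimum distance greater than $2\tau m$. Alice sends $\mathsf H$ times her share, and Bob obtains the syndrome $\mathsf H\gamma(G)$. For small $\delta$ the total rate stays below $0.9994$.

The AND gates are used in two groups. In the first, each pair $(X_j,Y_j)$ is fed to a constant number of gates, enough for a majority vote to fail with probability less than $\tau/4$. With probability tending to $1$, uniformly in the input, at most $\tau m$ blocks are then wrong. In the second group, Alice feeds ones, and Bob feeds a channel codeword of length $O(k)$ for the syndrome. The ideal output of both groups is a function of $G$. The decoder recovers the syndrome and uses it to correct the wrong blocks. These codes are reliable and have $n=O(k)$.
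\end{IEEEproof}

\section{Discussion and conclusion}

For in-place linear operations on a noisy adder, joint encoding can be replaced by two messages at any rates in the interior of $\cR$, with no loss of capacity. Outside $\cR$, no number of rounds and no choice of device in the model gives a positive rate. Nothing is claimed on the boundary.

Elias separated the operands so that the encoders would not compute the result. The codes of Theorem~\ref{direct} can respect this intention. For the in-place AND with $S=\{0,1\}$, Bob needs no message at all. His vector $b$ is uniform and independent of all that Alice sees, so she learns only $O(\delta k)$ bits about the result beyond her own operand. The two parts of the result meet only in the noisy gates.

The converse needs the noise to act on the ideal output. Simon also allows the noise to depend on the gate inputs, and then it can carry the operands itself. For example, suppose an AND gate has a different error probability on $(0,0)$ than on each of $(1,0)$ and $(0,1)$. Either party can then signal to the decoder while the other feeds zeros, and the ideal output stays constant.

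The exact threshold of the plain AND is not determined here. The gain over one bit in Theorem~\ref{plain} is small and has not been optimized. It does show that approaching the threshold requires both parties to speak and requires codes that are not additive.

\end{document}
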